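# How Closely Can Goldstein's Subgradient Set Be Approximated in Planar Minisum Location Problems?

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm of Chatelon, Hearn and Lowe collects nearby subgradients separately for each term of the objective. Goldstein's set is the convex hull of the nearby subgradients of the whole objective. For the planar minisum location problem with $N$ new facilities, we seek a tractable set lying between Goldstein's sets of Euclidean radii $\eta$ and $K\eta$.

With rectilinear distances, the worst-case factor $K$ of the termwise set has order $N^{3/2}$. We give a linear program with factor $5\sqrt{2N}$ and prove that the exponent $1/2$ is optimal in two senses. The factor $N^{1/2-\varepsilon}$ is NP-hard to attain. Also, with no complexity assumption, linear programs of polynomial size can improve on $\sqrt N$ by at most a polylogarithmic factor.

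With $\ell_p$ distances, for each fixed $1<p<\infty$ and each fixed $a$, even the factor $2^{N^a}$ is NP-hard to attain when the data are written in binary.

## 1. Introduction

This paper determines how far the subgradient set of Chatelon, Hearn and Lowe [2, 3] can be tightened on the multifacility location problem

$$
(P)\qquad \min_{X\in R^{2N}}F(X),\qquad F(X)\equiv\sum_{r,s}w_{rs}\|X_r-A_s\|_p+\sum_{r<t}v_{rt}\|X_r-X_t\|_p .
$$

Here $X_1,\dots,X_N\in R^2$ are new facilities, the $A_s\in R^2$ are existing facilities, and the weights are nonnegative. The minisum experiments of [3] use this objective with $p=1$, $1.78$ and $2$.

The standard of comparison is the set introduced by Goldstein [10]. Zhang et al. [16] and Davis et al. [6] obtain descent steps by sampling from it, but their steps do not certify that the set excludes zero. Kornowski [12] and Ding and Yuan [7] prove exponential deterministic oracle lower bounds for finding Goldstein stationary points of nonconvex functions.

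The closest hardness result is that of Tian and So [14], who show that testing stationarity of a difference of convex piecewise affine functions is NP-hard. Their reduction depends on nonconvexity and does not apply to (P). Kong and Lewis [11] mention piecewise linear objectives as a case in which Goldstein's direction can be computed. We show that this computation is NP-hard for (P) with $p=1$, although that problem itself can be solved by minimum cuts [13].

We write $(g,d)$ for the inner product, $\|\cdot\|$ for the Euclidean norm, and $B(x,\eta)$ for the closed Euclidean ball. Goldstein's set is

$$G(x,\eta)\equiv\operatorname{Conv}\bigcup\{\partial F(y)\;;\;y\in B(x,\eta)\}.$$

It is compact and convex, with support function

$$\max\{(g,d)\;;\;g\in G(x,\eta)\}=\max\{F'(y,d)\;;\;y\in B(x,\eta)\},\tag{1.1}$$

where $F'$ is the directional derivative. Thus $0\notin G(x,\eta)$ exactly when a single direction gives descent at every point of the ball. Replacing the ball by the cube $\|y-x\|_\infty\le\eta$ defines $G_\infty(x,\eta)$.

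The *termwise set* $S(x,\eta)$ of [2, 3] is formed as follows. For each distance term, take its subgradients at $x$ and at its points of nondifferentiability in $B(x,\eta)$. Add these sets over all terms and take the convex hull.

We say that a set $T(x,\eta)$ has *factor* $K$ if

$$G(x,\eta)\subset T(x,\eta)\subset G(x,K\eta).$$

A *$K$-test* is an algorithm which receives $F$, $x$ and $\eta>0$, accepts if $0\in G(x,\eta)$, and rejects if $0\notin G(x,K\eta)$. All input data are rational and written in binary. Checking whether zero belongs to a set of factor $K$ is a $K$-test.

For $p=1$, Section 2 finds the order of the factor of $S$, Section 3 improves it, and Section 4 proves the lower bounds. Section 5 treats $1<p<\infty$.

## 2. Stationary Points of the Termwise Set

In this section and the next, $p=1$. Each distance is then a sum of two absolute values, so

$$F(y)=\sum_{e=\{i,j\}}w_e|y_i-y_j|.$$

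The indices run over the $2N$ free coordinates and the fixed coordinates of the existing facilities. We extend points by these fixed values and directions by zeros.

Given a direction $d$, write each edge with $d_i\ne d_j$ in the order for which $d_i>d_j$. Call the edge *inverted* at $y$ if $y_i<y_j$. Then

$$F'(y,d)=\sum_{e:\,d_i>d_j}w_e(d_i-d_j)\bigl(1-2\cdot\mathbf 1[e\text{ is inverted at }y]\bigr).\tag{2.1}$$

**Theorem 2.1** For $p=1$, the set $S(x,\eta)$ has factor $6N^{3/2}$.

*Proof:* Suppose a term is differentiable at $y\in B(x,\eta)$. Move from $y$ toward $x$, stopping at the first point $y'$ where the term is nondifferentiable, or at $y'=x$ if there is none. The term is polyhedral, so its gradient at $y$ is a subgradient at $y'$. Hence the construction of $S$ uses every subgradient of every term on the ball, and $G(x,\eta)\subset S(x,\eta)$.

Now fix $d$. An edge with $d_i>d_j$ and $x_j-x_i>2\eta$ is inverted throughout the ball. So $\max_{g\in S}(g,d)$ is at most the value of (2.1) with only these edges counted as inverted.

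Rank the coordinates of $d$ by integers $r_i$ such that $|r_i|\le2N$, $r_i=0$ when $d_i=0$, and $r_i>r_j$ when $d_i>d_j$. At $y=x+2\eta r$ no other edge is inverted, so $\max_{g\in S}(g,d)\le F'(y,d)$. Since $\|y-x\|\le6N^{3/2}\eta$ and $d$ is arbitrary, (1.1) gives the second inclusion. ∎

The exponent $3/2$ is attained, even if we only ask whether the sets contain zero.

**Example 2.1** With existing facilities $X_0=(0,0)$ and $A=(-N^2,0)$, let

$$F(X)=\sum_{r=1}^N\|X_r-X_{r-1}\|_1+\|X_N-A\|_1,\qquad x_r=(r,0).$$

Each term of the sum vanishes at some point of $B(x,1)$. There we may choose the subgradient $(-1,0)$ of the norm. These choices telescope and cancel a subgradient of the last term at $x$. Hence $0\in S(x,1)$, and the algorithm of [3] stops.

Give $X_r$ the velocity $(-r,0)$. If no edge of the chain is inverted, all horizontal coordinates are nonpositive, and the squared distance from $x$ is at least $\sum r^2>N^3/3$. Throughout $B(x,N^{3/2}/\sqrt3)$, the chain therefore contributes at most $N-2$ to $F'$, while the last term contributes $-N$. Thus $0\notin G(x,N^{3/2}/\sqrt3)$.

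## 3. The Improved Test

Example 2.1 exploits the freedom of each term to use its own point of the ball. We couple the terms through one auxiliary point.

Let $\mathbf e_i$ be the $i$th unit vector, with $\mathbf e_i=0$ for a fixed coordinate. Define $Q(x,\eta)$ to be the set of vectors

$$g=\sum_{e=\{i,j\}}w_eu_{ij}(\mathbf e_i-\mathbf e_j),\qquad u_{ij}=-u_{ji}\in[-1,1],$$

for which some $y$ with $\|y-x\|_\infty\le\eta$ satisfies, on every edge,

$$u_{ij}=\operatorname{sign}(x_i-x_j)\qquad\text{if }|x_i-x_j|>2\eta,\tag{3.1}$$

$$|y_i-y_j-2\eta u_{ij}|\le2\eta\qquad\text{if }|x_i-x_j|\le2\eta.\tag{3.2}$$

If $F$ has $\ell$ terms, this linear system has $O(N+\ell)$ variables and constraints. It is used as follows.

**Step 1.** Decide by linear programming whether $0\in Q(x,\eta)$. If so, accept $x$.

**Step 2.** Otherwise reject $x$, find the shortest vector $g_0$ of $Q(x,\eta)$, and return the direction $-g_0/\|g_0\|$.

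Condition (3.2) is a standard "big-M" relaxation of the sign function. We analyze it by rounding to a randomly shifted grid, a device familiar from cut and metric labeling problems; see [4]. Here the rounding goes up or down according to the sign of $d$, which allows the existing facilities to stay fixed.

**Theorem 3.1** For $p=1$,

$$G_\infty(x,\eta)\subset Q(x,\eta)\subset G_\infty(x,5\eta).$$

Consequently $Q$ has factor $5\sqrt{2N}$, and Step 1 is a polynomial-time $5\sqrt{2N}$-test.

*Proof:* Let $\|y-x\|_\infty\le\eta$, and let $u_{ij}$ be a subgradient of the absolute value at $y_i-y_j$. Then (3.1) holds. On the remaining edges $|y_i-y_j|\le4\eta$, which gives (3.2). Since $Q$ is convex, the first inclusion follows.

For the second, take $g\in Q$ with associated $u$ and $y$, and fix $d$. Choose $\theta$ uniformly in $[0,4\eta)$ and consider the grid $\theta+4\eta\mathbb Z$. Obtain $z_i$ from $y_i$ by rounding up to the grid if $d_i>0$, rounding down if $d_i<0$, and making no change if $d_i=0$. The fixed coordinates do not move, and $\|z-x\|_\infty\le5\eta$.

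Suppose an edge with $d_i>d_j$ is inverted at $z$. If $d_i>0$, the upward rounding of $y_i$ is smaller than that of $y_j$. If $d_i\le0$, then $d_j<0$, and the downward rounding of $y_i$ is smaller than that of $y_j$. In both cases $y_i<y_j$, and $[y_i,y_j]$ contains a grid point. Hence

$$\Pr[e\text{ is inverted at }z]\le\min\Bigl\{1,\frac{(y_j-y_i)_+}{4\eta}\Bigr\}\le\frac{1-u_{ij}}2 .$$

The last inequality is immediate under (3.2). Under (3.1), either $u_{ij}=-1$, or $u_{ij}=1$ and $y_i>y_j$, so it holds there too.

By (2.1), the expected value of $F'(z,d)$ is at least $\sum_ew_e(d_i-d_j)u_{ij}=(g,d)$. Some $z$ in the cube of radius $5\eta$ therefore has $F'(z,d)\ge(g,d)$. As $d$ is arbitrary, $g\in G_\infty(x,5\eta)$. Comparing balls with cubes in $R^{2N}$ gives the last assertion. ∎

**Remark 3.1** The direction of Step 2 has derivative at most $-\|g_0\|$ throughout $B(x,\eta)$. For constrained problems, [3] adjoins the gradients of the nearly binding constraints and takes the convex hull. Applying this operation to all three sets preserves the inclusions of Theorem 3.1.

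## 4. Proof of the Lower Bounds

We encode the stable sets of a graph as subgradients of a location objective. The encoding works for every $1\le p<\infty$ and is used again in Section 5. For $p>1$, let $\nu(v)$ be the gradient of $\|\cdot\|_p$ at $v\ne0$.

**Lemma 4.1** For $1<p<\infty$ there is an integer $m\ge1$ such that, for $0<\beta\le1/2$ and nonzero $v,\delta\in R^2$:

a) If $\|v'-v\|\le\beta^m\|v\|$, then $\|\nu(v')-\nu(v)\|\le\beta$.

b) If $\bigl\|v/\|v\|-\delta/\|\delta\|\bigr\|\ge\beta$, then $(\nu(v),\delta)\le\|\delta\|_p-\beta^m\|\delta\|$.

*Proof:* The components $\operatorname{sign}(v_i)|v_i|^{p-1}/\|v\|_p^{p-1}$ of $\nu$ are homogeneous of degree zero and Hölder continuous on $1/2\le\|v\|\le3/2$. This gives a), because $\beta\le1/2$ lets us absorb constants by increasing $m$.

For b), put $u=v/\|v\|_p$, $u'=\delta/\|\delta\|_p$ and $q=\max\{p,p/(p-1)\}$. Clarkson's inequalities [5] give $\|(u+u')/2\|_p^q+\|(u-u')/2\|_p^q\le1$. Since $1+(\nu(v),u')\le\|u+u'\|_p$, the quantity $1-(\nu(v),u')$ is at least a positive constant times $\beta^q$. Increase $m$ again. ∎

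For $p=1$ put $m=1$. Let $H$ be a graph on $\{1,\dots,k\}$, $k\ge2$, with edge set $E$. Set

$$\Delta=7k^3,\qquad\beta=\frac1{2\Delta},\qquad\rho=4\beta^{-m},\qquad\Lambda=2\rho\beta^{-m},\qquad\eta=\Lambda k^2 .$$

Vertex $i$ receives a new facility $Y_i$ and two *sites* $C_{i\tau}=(\Lambda(i+\tau k),0)$, $\tau=0,1$. Each site receives two more new facilities $Z^\pm_{i\tau}$, called *posts*, whose *homes* are $C_{i\tau}\pm(1,0)$. Define

$$f(Y,Z)=\sum_{ij\in E}\|Y_i-Y_j\|_p+\sum_{i,\tau}\bigl(\|Y_i-Z^-_{i\tau}\|_p+\|Z^+_{i\tau}-Y_i\|_p\bigr).$$

For $\sigma\in\{0,1\}^k$, let $X^\sigma$ be the configuration with all posts at home and $Y_i=C_{i\sigma_i}$. Put $x=X^{(0,\dots,0)}$. Every $X^\sigma$ lies in $B(x,\eta)$.

At $X^\sigma$, all differences occurring in $f$ are horizontal and nonzero. Their signs determine a subgradient with zero vertical components. For $i<j$, the sign of $Y_i-Y_j$ is $2\sigma_i(1-\sigma_j)-1$.

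Call $\sigma$ *stable* if it is the incidence vector of a stable set of $H$. For stable $\sigma$, the sign on an edge is $2\sigma_i-1$. The signs involving posts also depend on one coordinate of $\sigma$ each. Hence there is an explicit affine map $\gamma$, with integer coefficients and horizontal values, such that

$$\gamma(\sigma)\in\partial f(X^\sigma)\qquad\text{for every stable }\sigma.\tag{4.1}$$

For $c\in\{0,1,2\}^k$, let $\alpha(c)$ be the maximum of $(c,\sigma)$ over stable $\sigma$. Put

$$t_i=\sum_{j>i,\ ij\in E}2(j-i),\qquad\omega_{i\tau}=k^2+\tau(c_i-t_i),\qquad b=2k^3-\sum_it_i .$$

Then $t_i\le k^2$, $0\le\omega_{i\tau}\le2k^2$ and $b\ge0$. Let $d^c$ be the horizontal direction which moves $Y_i$ with velocity $-2i$ and $Z^\pm_{i\tau}$ with velocity $-2i\pm\omega_{i\tau}$.

**Lemma 4.2** For every $c\in\{0,1,2\}^k$:

a) $f'(X,d^c)\le\Delta$ for all $X$.

b) $(\gamma(\sigma),d^c)=b+2(c,\sigma)$ for all $\sigma\in R^k$.

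c) If every post is within distance 3 of its home, then $f'(X,d^c)\le b+2\alpha(c)+\frac12$, wherever the $Y_i$ lie.

*Proof:* Let $s(v)\in[-1,1]$ be the derivative of $\|\cdot\|_p$ at $v$ in the direction $(1,0)$. Then

$$f'(X,d^c)=\sum_{ij\in E,\ i<j}2(j-i)\,s(Y_i-Y_j)+\sum_{i,\tau}\omega_{i\tau}\bigl[s(Y_i-Z^-_{i\tau})+s(Z^+_{i\tau}-Y_i)\bigr].\tag{4.2}$$

The coefficients of the values of $s$ are nonnegative and total at most $k^3+6k^3=\Delta$. This proves a).

At $X^\sigma$, a bracket equals 2 if its site is occupied and 0 otherwise. Substitution gives

$$f'(X^\sigma,d^c)=b+2\Bigl[(c,\sigma)-\sum_{ij\in E,\ i<j}2(j-i)\sigma_i\sigma_j\Bigr].\tag{4.3}$$

This proves b) for stable $\sigma$. The stable vectors include zero and the unit vectors, and both sides of b) are affine, so b) holds in general.

For any $\sigma\in\{0,1\}^k$, the value (4.3) is at most $b+2\alpha(c)$. Indeed, deleting one end of each edge with $\sigma_i\sigma_j=1$ makes $\sigma$ stable and loses weight at most 2 per edge.

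We turn to c). If $p=1$, first project all facilities onto the horizontal axis. This preserves (4.2) and the hypothesis. On that axis $s$ is the sign function away from zero, so the estimate of Lemma 4.1 a) holds for $s$.

Call $i$ *parked* if $Y_i$ is at distance less than $\rho$ from one of its two sites, and let $\sigma_i$ be the index of that site. Otherwise call $i$ *stray* and put $\sigma_i=0$. We compare (4.2) at $X$ with (4.2) at $X^\sigma$.

- Every bracket is at most 2. If $v=Y_i-C_{i\tau}$ has length at least $\rho$, the corresponding bracket is at most $s(v)+s(-v)+2\beta=2\beta$, since both posts are within distance 4 of the site.
- If $i$ and $j$ are parked, their sites are at least $\Lambda$ apart. So $s(Y_i-Y_j)$ is within $\beta$ of its value at $X^\sigma$.
- If $i$ is stray, its edges gain at most $4\sum_j|j-i|\le2k^2$. Apart from the errors already counted, its bracket at $C_{i0}$ loses $2\omega_{i0}=2k^2$.

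It follows that $f'(X,d^c)\le f'(X^\sigma,d^c)+\beta\Delta\le b+2\alpha(c)+\frac12$. ∎

The posts must now be kept near home throughout a much larger ball. For $p=1$ we do this by replication. Given an integer $K\ge1$, take $M=2\Delta(K\eta)^2$ copies of the block of posts and put

$$F_0(Y,Z^1,\dots,Z^M)=\frac1M\sum_{j=1}^Mf(Y,Z^j).$$

Extend $x$, $X^\sigma$ and $d^c$ by repeating their post components. Extend $\gamma$ by repeating its post components divided by $M$. Lemma 4.2 b) remains valid. The number of new facilities is $N=k+4kM$, so for an absolute constant $C_0$,

$$K^2\le N\le k^{C_0}K^2.\tag{4.4}$$

**Lemma 4.3** For the objective $F_0$, we have $\gamma(\sigma)\in G(x,\eta)$ for every stable $\sigma$. Moreover, for $c\in\{0,1,2\}^k$,

$$F_0'(X,d^c)\le b+2\alpha(c)+1\qquad\text{for all }X\in B(x,K\eta).$$

*Proof:* The first assertion follows from (4.1), since only the $Y_i$ move.

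At any point of $B(x,K\eta)$, at most $(K\eta)^2$ blocks contain a post farther than 3 from home. Apply Lemma 4.2 a) to those blocks and c) to the others. The average is at most $b+2\alpha(c)+\frac12+\Delta(K\eta)^2/M$. ∎

We use the NP-hardness of distinguishing the following two cases, with $k$ divisible by 3:

$$H\text{ is 3-colorable};\qquad\qquad\alpha(\mathbf 1)\le k/3-1.\tag{4.5}$$

This is a standard consequence of the NP-hardness of 3-coloring [9]. Given $H_0$, let $H$ be its Cartesian product with a triangle. A 3-coloring $\phi$ of $H_0$ gives the 3-coloring $(v,t)\mapsto\phi(v)+t \bmod 3$ of $H$. Conversely, a stable set of size $k/3$ meets each copy of the triangle once and so defines a 3-coloring of $H_0$.

Put $\bar g=\gamma(\frac13,\dots,\frac13)$. If $H$ is 3-colorable, $\bar g$ is the average of $\gamma(\sigma)$ over the three color classes. For every $H$,

$$(\bar g,d^{\mathbf 1})=b+2k/3.\tag{4.6}$$

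**Theorem 4.4** Let $p=1$ and fix $0<\varepsilon<1/2$. Unless P = NP, there is no polynomial-time $N^{1/2-\varepsilon}$-test.

*Proof:* Take $K=k^{\lceil C_0/\varepsilon\rceil}$. By (4.4), $N^{1/2-\varepsilon}\le K$, and $F_0$ has polynomial size.

Let $\bar g_r$ be the horizontal component of $\bar g$ at facility $r$. Join this facility, with weight $|\bar g_r|$, to an existing facility on the horizontal axis at distance $K\eta+1$ from $x_r$. Place it on the right if $\bar g_r>0$ and on the left otherwise. Call the resulting objective $F$.

The added terms have subgradient $-\bar g$ at each $X^\sigma$. Their derivative along $d^{\mathbf 1}$ is $-(\bar g,d^{\mathbf 1})$ throughout $B(x,K\eta)$.

In the first case of (4.5), averaging over the color classes gives $0\in G(x,\eta)$. In the second case, Lemma 4.3 and (4.6) give $F'(X,d^{\mathbf 1})\le-1$ on $B(x,K\eta)$, so $0\notin G(x,K\eta)$. ∎

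The next bound needs no complexity assumption. The *size* of a polytope is the least number of inequalities in a linear system that projects onto it, with auxiliary variables and equations allowed. We use two known facts.

(i) If a polytope has size $r$, every matrix of slacks of valid inequalities at points of the polytope has nonnegative rank at most $r+1$ (Yannakakis [15]; see also [1]).

(ii) Let a nonnegative matrix be indexed by pairs $I,J\subset\{1,\dots,h\}$, with entry 2 when $|I\cap J|=0$ and entry 1 when $|I\cap J|=1$. Its nonnegative rank is $2^{\Omega(h)}$ (Braun, Fiorini, Pokutta and Steurer [1]).

The use of disjointness matrices for stable set polytopes follows Fiorini et al. [8].

**Theorem 4.5** There are constants $C,\kappa>0$ with the following property. For all integers $h\ge C$ and $K\ge1$, some instance $(F,x,\eta)$ with $p=1$ has $K^2\le N\le h^CK^2$, and every polytope $T$ with

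$$G(x,\eta)\subset T\subset G(x,K\eta)$$

has size at least $2^{\kappa h}$. In particular, for infinitely many $N$, the factor $\sqrt N/(\log_2N)^C$ requires size $N^{\Omega(\log N)}$.

*Proof:* Let $H$ have the $k=h^2$ vertices $(i,j)$, $1\le i,j\le h$. For each $i<j$, include the path $(i,i),(i,j),(j,i),(j,j)$. Take $F=F_0$. The bounds on $N$ follow from (4.4).

For $I\subset\{1,\dots,h\}$, define $c_I$ to be 1 on $(i,i)$ for $i\in I$, 2 on $(i,j)$ for distinct $i,j\in I$, and 0 elsewhere. Put $a_I=|I|(|I|-1)+1$.

A stable set contains at most one inner vertex of each path, and none if it contains both ends. If it contains $t$ vertices $(i,i)$ with $i\in I$, its weight is therefore at most

$$t+|I|(|I|-1)-t(t-1)=a_I-(1-t)^2.\tag{4.7}$$

By Lemma 4.3 and (1.1), the inequality $(g,d^{c_I})\le b+2a_I+2$ is valid on $T$.

For $J\subset\{1,\dots,h\}$, let $\sigma_J$ consist of the vertices $(i,i)$ with $i\in J$, together with one inner vertex $(i,j)$, $i\notin J$, from each path whose ends are not both chosen. This set is stable. For every $I$, it attains (4.7) with $t=|I\cap J|$.

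The point $\gamma(\sigma_J)$ belongs to $T$. By Lemma 4.2 b), its slack in the inequality indexed by $I$ is

$$2\bigl[1+(1-|I\cap J|)^2\bigr].$$

Facts (i) and (ii) now give the size bound.

For the last assertion, take $h=j^2$ and $K=2^j$. Then $2j\le\log_2N=O(j)$ and $K\ge\sqrt N/j^C$. ∎

## 5. Strictly Convex Distances and a Nonstationary Example

When $1<p<\infty$, the posts can be controlled without replication. We give all facilities a large common vertical velocity, which $f$ does not detect. Strict convexity then lets a heavily weighted term hold each post near an almost vertical ray.

**Lemma 5.1** Fix $1<p<\infty$. Given $H$, with $k$ divisible by 3, and an integer $K\ge1$, one can construct in time polynomial in $k$ and $\log K$ a rational instance $(F,x,\eta)$ with $N=5k+1$ such that:

a) If $H$ is 3-colorable, then $0\in G(x,\eta)$.

b) If $\alpha(\mathbf 1)\le k/3-1$, then $0\notin G(x,K\eta)$.

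*Proof:* Put $R=K\eta$. Use the function $f$ with one block of posts. Add a new facility $O$, located at $(0,0)$ in every $X^\sigma$, and extend $\gamma$ by zero.

Extend $d^{\mathbf 1}$ by giving $O$ the horizontal velocity $-\Delta$. Then give every new facility the vertical velocity $\Gamma=\Delta(R+1)$, and call the resulting direction $d$. Since $f$ is invariant under common translations and $\bar g$ is horizontal, Lemma 4.2 and (4.6) apply to $d$. The horizontal velocity of a post $Z$ has absolute value at most $3k^2$. Thus $d_Z-d_O$ is horizontal, points right, and has length at least 1.

For $\delta\ne0$ define the *lock*

$$\lambda_\delta(v)=\|v\|_p-(\nu(\delta),v).$$

It is convex and nonnegative, and it vanishes on the ray $\{t\delta\;;\;t\ge0\}$. Its derivative along $\delta$ is 0 at $v=0$, and is $(\nu(v),\delta)-\|\delta\|_p\le0$ elsewhere. Suppose $\|\delta\|\ge1$, $\|v\|\le4R$, and $v$ is at distance at least 1 from the ray. Then Lemma 4.1 b), with parameter $1/(4R)$, bounds this derivative above by $-(4R)^{-m}$.

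Write $Z^0$ for the home of a post $Z$, and regard it as an existing facility. Set

$$F_1(X)=f(X)-(\bar g,X)+2\Delta(4R)^m\sum_{\text{posts }Z}\bigl[\lambda_{d_Z}(Z-Z^0)+\lambda_{d_Z-d_O}(Z-O)\bigr].$$

All locks vanish at $X^\sigma$. Hence $\gamma(\sigma)-\bar g\in\partial F_1(X^\sigma)$ for every stable $\sigma$.

Assume the hypothesis of b), and let $X\in B(x,R)$. The argument of every lock has length at most $2k\Lambda+1+2R\le4R$. If some argument is at distance at least 1 from its ray, then Lemma 4.2 a) and $(\bar g,d)\ge0$ give $F_1'(X,d)\le\Delta-2\Delta\le-1$.

Otherwise each $Z-Z^0$ is within distance 1 of some $td_Z$ with $t\ge0$. The vertical coordinate gives $t\Gamma\le R+1$, so the horizontal displacement of $Z$ is at most $1+t\Delta\le2$. The second lock keeps the height of $Z$ within 1 of the height of $O$. After a common vertical translation, every post is therefore within $\sqrt5<3$ of home. Lemma 4.2 c) and (4.6) give $F_1'(X,d)\le-3/2$. In both cases,

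$$F_1'(X,d)\le-1.\tag{5.1}$$

It remains to remove the linear terms. Up to a constant, they form a sum of terms $-w(\nu(\delta),X_r)$, where $w>0$ and $\delta$ are rational and $\|\delta\|\ge1$. In each term, either $\delta=(\pm1,0)$ or facility $r$ is a post. Let $W$ be the sum of the weights $w$, and put $L=R\lceil2W\|d\|_1\rceil^m$. Obtain $F$ by replacing each such term by

$$w\|X_r-(x_r+L\delta)\|_p .$$

The new term has gradient $-w\,\nu\bigl(L\delta-(X_r-x_r)\bigr)$. At every $X^\sigma$ this equals $-w\nu(\delta)$, because the posts do not move and all other displacements are horizontal and shorter than $L$. So $\gamma(\sigma)-\bar g\in\partial F(X^\sigma)$ for stable $\sigma$. Averaging over the color classes proves a).

By Lemma 4.1 a), the replacements change the derivative along $d$ by at most $1/2$ on $B(x,R)$. Together with (5.1), this proves b).

Finally, $F$ has the form (P). All its data are multiples of $1/3$ and are bounded by a polynomial in $k$ and $K$. ∎

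**Theorem 5.2** Fix $1<p<\infty$ and a positive integer $a$. Unless P = NP, there is no polynomial-time $2^{N^a}$-test.

*Proof:* Apply Lemma 5.1 to (4.5) with $K=2^{(5k+1)^a}$. ∎

The same construction shows, unconditionally, that Theorem 2.1 has no counterpart for these distances.

**Example 5.1** Fix $1<p<\infty$, let $H$ be the complete graph on six vertices, and let $K\ge1$ be any integer. Lemma 5.1 gives an instance with 31 new facilities and $0\notin G(x,K\eta)$.

Each term of $f$ vanishes somewhere in $B(x,\eta)$, so in forming $S$ its sign may be replaced by any number in $[-1,1]$. The terms of $f$ can therefore contribute $\bar g$. The other terms contribute $-\bar g$ at $x$ itself. Thus $0\in S(x,\eta)$, and the algorithm of [3] stops at $x$, although a single direction gives descent throughout $B(x,K\eta)$.
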